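# A short proof of the asymptotic expansion for the transformation kernel density estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hössjer and Ruppert (1995) found the leading bias and stochastic terms of the $t$th iterate of the transformation kernel density estimator and of its $l$th derivative. Their expansion holds near a point where the density is positive and $2t+l$ times continuously differentiable, for bandwidths of a common order $h$ with $h\to0$ and $nh\to\infty$. We give a short, self-contained proof. Each iteration applies a linear smoother that reproduces its own pilot. This reduces the bias to one use of Taylor's formula, and the stochastic part to a Lipschitz bound and the variance of a binomial count. For $t\ge2$ the kernel, a compactly supported symmetric density, needs $l+2$ continuous derivatives instead of $2t+l-1$. We also obtain a rate for the random remainder.

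*Key words and phrases.* Bias reduction, higher order kernels, pilot estimate, twicing.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations with density $f$, let $K$ be a symmetric probability density and write $K_\lambda(u)=K(u/\lambda)/\lambda$. For smooth $f$, the kernel estimator

$$\hat f_1(y)=n^{-1}\sum_{i=1}^nK_{h_1}(y-X_i)$$

has bias of order $h_1^2$. The order can be improved with kernels that take negative values [Parzen (1962), Bartlett (1963)], with variable bandwidths [Abramson (1982)] or by a multiplicative correction [Jones, Linton and Nielsen (1995)]. Jones and Signorini (1997) compare such methods.

Ruppert and Cline (1994) proposed to map the data through an estimated distribution function, smooth the nearly uniform result and map back. Repetition gives the transformation kernel density estimator (TKDE)

$$\hat f_k(y)=\hat f_{k-1}(y)\,n^{-1}\sum_{i=1}^nK_{h_k}\big(\hat F_{k-1}(y)-\hat F_{k-1}(X_i)\big),\qquad k=2,\dots,t,\tag{1.1}$$

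where $\hat F_{k-1}$ is a primitive of $\hat f_{k-1}$. They showed that $\hat f_t$ attains the rate of a kernel of order $2t$. Hössjer and Ruppert (1995), cited below as HR, identified the leading terms in their Theorem 3.1, which is the result reproved here.

HR expand each summand of (1.1) around its value at the true distribution function. This leaves three nonrandom and eight random remainders, which they control with a $U$-statistic decomposition and a maximal inequality of Bickel and Wichura (1971). Expansions with $U$-statistics are also used for related plug-in estimators by Giné and Sang (2010) and Nakarmi and Sang (2017). Hössjer (1996) treats a wider class of iterated estimators; I have not been able to consult that paper's proofs, so the comparisons below are with HR.

The present argument starts from an exact identity. Write (1.1) as $\hat f_k=S_gP_n$, where $P_n$ is the empirical measure and $S_g$ is a linear smoother determined by the pilot $g=\hat f_{k-1}$. Wherever $g$ is positive throughout the smoothing window, $S_gg=g$, and therefore

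$$\hat f_k=g+S_g(P_n-g).\tag{1.2}$$

Thus each step adds a smoothed residual to the pilot. Since the residual is small, $S_g$ need only be known to zeroth order, where it is a convolution. We bound the effect of changing $g$ for arbitrary pilots and measures, so the dependence between the pilot and the data never has to be analysed.

Several ingredients are classical. Adding a smoothed residual is the twicing of Tukey (1977). Stuetzle and Mittal (1979) connected it with higher order kernels, and Di Marzio and Taylor (2008) study its iteration in regression. Bounding a kernel estimator and its derivatives through integration by parts goes back to Nadaraya (1965) and Schuster (1969). Expanding the ratio of $f$ to the pilot is the usual way to find the bias of a multiplicative correction; see Jones, Signorini and Hjort (1999), formula (2.3). HR describe the resulting cancellation for the TKDE in their Remark 4.8. The contribution here is to use (1.2) to obtain the whole theorem from these tools.

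Section 2 fixes the assumptions and notation. Section 3 states the theorem and derives it from four elementary lemmas, and Section 4 contains some comments. The lemmas are proved in the Appendix, without appeal to any of the papers above.

## 2. Assumptions and notation

Fix a point $x$ and integers $t\ge1$ and $l\ge0$.

**Assumption 1.** The observations are i.i.d. with density $f$. This density is of class $C^{2t+l}$ near $x$, and $a:=f(x)>0$.

**Assumption 2.** The kernel $K$ is a symmetric probability density vanishing outside $[-1,1]$. It belongs to $C^{l}(\mathbb R)$ if $t=1$ and to $C^{l+2}(\mathbb R)$ if $t\ge2$.

**Assumption 3.** The bandwidths are nonrandom and depend only on $n$. With $h=h_1$, we have $h\to0$ and $nh\to\infty$, and the ratios $c_k=h_k/h$ lie in a fixed interval $[1/M,M]$.

These are the conditions of HR, except that they require $K\in C^{2t+l-1}$, which implies our condition.

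Put $\varepsilon=(nh)^{-1/2}$, $\mu_2=\int u^2K(u)\,du$, $I(y,r)=[y-r,y+r]$ and

$$W_n(y;L,h)=(nh)^{-1/2}\sum_{i=1}^n\Big\{L\Big(\frac{y-X_i}h\Big)-EL\Big(\frac{y-X_i}h\Big)\Big\}.$$

For $y$ near $x$ and $k=2,\dots,t$, let $\alpha_k(y)=c_k/f(y)$. The kernels and bias factors of HR are

$$\bar K_{1y}=K,\qquad \bar K_{ky}=\bar K_{k-1,y}+K_{\alpha_k(y)}-K_{\alpha_k(y)}*\bar K_{k-1,y},\tag{2.1}$$

$$b_1=\tfrac12\mu_2f'',\qquad b_k=-\tfrac12\mu_2\,\alpha_k^2\,B(b_{k-1}),\tag{2.2}$$

where

$$B(p)=p''-\frac{f''p}{f}-\frac{3f'p'}{f}+\frac{3(f')^2p}{f^2}.$$

Write $D_gp=p'/g$. Differentiation gives $B(p)/f^2=\big((p/f)'/f\big)'=fD_f^2(p/f)$. Hence $b_kh^{2k}=(h_1\cdots h_k)^2\,\bar b_k$, where the functions

$$\bar b_1=\tfrac12\mu_2f'',\qquad \bar b_k=-\tfrac12\mu_2\,fD_f^2(\bar b_{k-1}/f)\tag{2.3}$$

do not depend on $n$.

*The smoother.* For a continuous function $g\ge0$ on $\mathbb R$, a number $\lambda>0$ and a signed measure $\nu$, define

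$$S_{g,\lambda}\nu(y)=g(y)\int K_\lambda\Big(\int_z^yg\Big)\,\nu(dz).$$

We identify a function with the measure that has it as density. In every use, either $\nu$ is a probability measure, or $\nu$ is locally finite and the integrand has compact support. Starting from $\hat f_0=f_0\equiv1$, the TKDE and its nonrandom counterpart are

$$\hat f_k=S_{\hat f_{k-1},h_k}P_n,\qquad f_k=S_{f_{k-1},h_k}f,\qquad k=1,\dots,t.$$

By induction and differentiation under the integral, these functions are nonnegative and belong to $C^l(\mathbb R)$.

*Local coordinates.* For a function $p$ put $p^*(s)=p(x+hs)$, and for a measure $\nu$ put $\nu^*(A)=h^{-1}\nu(x+hA)$. The two conventions agree on densities. With $Z=P_n^*-f^*$, the definitions give

$$(S_{g,h_k}\nu)^*=S_{g^*,c_k}\nu^*,\qquad \varepsilon W_n(x+hs;L,h)=(L*Z)(s).\tag{2.4}$$

We measure functions and measures by

$$\|p\|_r=\max_{0\le j\le l}\ \sup_{|s|\le r}|p^{(j)}(s)|,\qquad N_r(\nu)=\int_{-r}^r\big|\nu([-r,z])\big|\,dz.$$

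Note that $N_r(p)\le2r^2\|p\|_r$, and that $\|f^*-a\|_r=O(h)$ for every $r$.

## 3. The main result

**Theorem 3.1.** *Under Assumptions 1–3, for $y$ near $x$,*

$$\hat f_t(y)=f(y)+b_t(y)h^{2t}+(nh)^{-1/2}W_n(y;\bar K_{ty},h)+R_{t1}(y)+R_{t2}(y),\tag{3.1}$$

*where all terms are $l$ times continuously differentiable in $y$ and $R_{t1}$ is nonrandom. For every $r>0$ and $j=0,\dots,l$,*

$$\sup_{I(x,rh)}|R_{t1}^{(j)}|=o(h^{2t}),\tag{3.2}$$

$$\sup_{I(x,rh)}|R_{t2}^{(j)}|=O_p\big(\varepsilon(\varepsilon+h)h^{-j}\big)=o_p\big((nh)^{-1/2}h^{-j}\big).\tag{3.3}$$

Differentiating (3.1) $l$ times at $y=x$ gives formula (3.1) of HR, and (3.2) and (3.3) contain their remainder bounds (3.3) and (3.4).

The first of our four lemmas is the change of variables behind (1.2).

**Lemma 3.2.** *Let $g\ge0$ be continuous on $\mathbb R$, with $g\ge\delta>0$ on $J=I(y,\lambda/\delta)$. Then $K_\lambda(\int_z^yg)=0$ for $|z-y|\ge\lambda/\delta$. For $|v|\le\lambda$ there is a unique $\phi_v(y)\in J$ with $\int_y^{\phi_v(y)}g=v$, and for $p$ continuous on $J$,*

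$$S_{g,\lambda}p(y)=g(y)\int_{-1}^1K(u)\,(p/g)\big(\phi_{\lambda u}(y)\big)\,du.\tag{3.4}$$

*In particular, $S_{g,\lambda}g(y)=g(y)$.*

The second describes the nonrandom iterates.

**Lemma 3.3.** *For $k=1,\dots,t$ there is a fixed compact neighbourhood $U_k$ of $x$ such that*

$$\frac{f_k-f}{(h_1\cdots h_k)^2}\to\bar b_k\quad\text{in }C^{2(t-k)+l}(U_k).$$

The last two are needed only for $t\ge2$, so they assume $K\in C^{l+2}$. One is deterministic and says that the smoother is Lipschitz in its pilot. The other concerns linear statistics only.

**Lemma 3.4.** *Let $r>0$, $\rho=r+2M/a$ and $\lambda\in[1/M,M]$. Suppose that $g,\tilde g\in C^l(\mathbb R)$ are nonnegative, with $\|g-a\|_\rho\le a/2$ and $\|\tilde g-a\|_\rho\le a/2$. Then, for every locally finite signed measure $\nu$,*

$$\|(S_{g,\lambda}-S_{\tilde g,\lambda})\nu\|_r\le C\,\|g-\tilde g\|_\rho\,N_\rho(\nu),$$

*where $C$ depends only on $K,l,a,M$ and $r$.*

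**Lemma 3.5.** *For every $r>0$ and $k\le t$, we have $N_r(Z)=O_p(\varepsilon)$ and $\|\bar K_{kx}*Z\|_r=O_p(\varepsilon)$. Moreover, the function*

$$\Delta(s)=\big((\bar K_{t,x+hs}-\bar K_{tx})*Z\big)(s)$$

*satisfies $\|\Delta\|_r=O_p(h\varepsilon)$.*

**Proof of Theorem 3.1.** Define

$$R_{t1}=f_t-f-b_th^{2t},\qquad R_{t2}(y)=\hat f_t(y)-f_t(y)-\varepsilon W_n(y;\bar K_{ty},h).$$

Then (3.1) holds, and Lemma 3.3 gives (3.2). Since $R_{12}=0$, we may assume $t\ge2$. Put

$$d_k=(\hat f_k-f_k)^*,\qquad e_k=d_k-\bar K_{kx}*Z.$$

We show by induction on $k$ that

$$\|e_k\|_r=O_p\big(\varepsilon(\varepsilon+h)\big)\quad\text{for every }r>0.\tag{3.5}$$

This suffices. Indeed, (2.4) gives $R_{t2}^*=e_t-\Delta$, so (3.3) follows from (3.5) and Lemma 3.5, the factor $h^{-j}$ coming from the change of scale.

For $k=1$ we have $e_1=0$. Let $k\ge2$, fix $r$ and put $\rho=r+2M/a$. Abbreviate

$$\hat g=\hat f_{k-1}^*,\qquad g=f_{k-1}^*,\qquad d=d_{k-1}=\hat g-g,$$

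and omit the bandwidth $c_k$ from $S$. The induction hypothesis and Lemma 3.5 give $\|d\|_\rho=O_p(\varepsilon)$, while Lemma 3.3 gives $\|f^*-g\|_\rho=O(h^2)$. Consequently

$$\|g-a\|_\rho=O(h),\qquad\|\hat g-a\|_\rho=O_p(\varepsilon+h),\qquad N_\rho(Z-d)=O_p(\varepsilon).\tag{3.6}$$

We may therefore work on the event, of probability tending to one, that the first two norms in (3.6) are at most $a/2$.

On this event Lemma 3.2 gives $S_{\hat g}\hat g=\hat g$ and $S_gg=g$ on $[-r,r]$. Hence, on that interval,

$$\hat f_k^*=\hat g+S_{\hat g}(P_n^*-\hat g),\qquad f_k^*=g+S_g(f^*-g).$$

Subtracting, and using $P_n^*-\hat g=(Z-d)+(f^*-g)$, we obtain the exact identity

$$d_k=d+S_a(Z-d)+(S_{\hat g}-S_a)(Z-d)+(S_{\hat g}-S_g)(f^*-g).\tag{3.7}$$

By Lemma 3.4 and the bounds above, the last two terms have $\|\cdot\|_r$-norms $O_p((\varepsilon+h)\varepsilon)$ and $O_p(\varepsilon h^2)$, respectively.

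For the constant pilot $a$, the smoother $S_a$ is convolution with $K_\alpha$, where $\alpha=c_k/a=\alpha_k(x)$. Inserting $d=\bar K_{k-1,x}*Z+e_{k-1}$ and using (2.1), we get

$$d+K_\alpha*(Z-d)=\bar K_{kx}*Z+(e_{k-1}-K_\alpha*e_{k-1}).$$

Since $\alpha\le\rho-r$, the term in parentheses has $\|\cdot\|_r$-norm at most $2\|e_{k-1}\|_\rho$. This proves (3.5). ∎

## 4. Further remarks

**Remark 4.1.** Lemma 3.4 holds for all pilots and measures simultaneously. It therefore applies in (3.7) even though $\hat g$ and $Z-d$ come from the same sample. This is why no $U$-statistic appears. The stochastic induction also loses no derivatives, which is why the smoothness required of $K$ does not grow with $t$.

**Remark 4.2.** Derivatives in (3.1) act on both occurrences of $y$ in $W_n(y;\bar K_{ty},h)$. By (3.5), the theorem remains true with the fixed kernel $\bar K_{tx}$ in place of $\bar K_{ty}$.

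**Remark 4.3.** The proof of Lemma 3.3 uses only $\max_kh_k\to0$. Thus $f_t-f$ has the product form suggested in Remark 4.4 of HR even for bandwidths of different orders. This is a statement about $f_t$, not about $E\hat f_t$. Our treatment of $\hat f_t-f_t$ does require Assumption 3.

## Appendix

**Proof of Lemma 3.2.** If $|z-y|\ge\lambda/\delta$, then $|\int_z^yg|\ge\lambda$, so the kernel vanishes. On $J$ the map $z\mapsto\int_y^zg$ is strictly increasing, and its range contains $[-\lambda,\lambda]$. This defines $\phi_v(y)$. The substitution $\lambda u=\int_y^zg$ and the symmetry of $K$ give (3.4). ∎

**Proof of Lemma 3.3.** Choose compact intervals $U_0\supset\dots\supset U_t$ centred at $x$, of strictly decreasing positive lengths, such that $f$ is positive and of class $C^{2t+l}$ on $U_0$. We use induction on $k$.

Put $g=f_{k-1}$ and $m=2(t-k)+l$. Then $g\to\gamma$ in $C^{m+2}(U_{k-1})$, where $\gamma=1$ if $k=1$ and, by the induction hypothesis, $\gamma=f$ if $k\ge2$. For large $n$, Lemma 3.2 therefore applies at every $y\in U_k$, with $\lambda=h_k$, a fixed $\delta$ and $J\subset U_{k-1}$.

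The equation defining $\phi_v$ gives

$$\partial_v\phi_v=\frac1{g\circ\phi_v},\qquad\partial_y\phi_v=\frac g{g\circ\phi_v}.\tag{A.1}$$

By the first formula, $\partial_v(p\circ\phi_v)=(D_gp)\circ\phi_v$. Take $p=f$ in (3.4) and apply Taylor's formula with integral remainder to $v\mapsto(f/g)(\phi_v(y))$ at $v=0$. The constant term contributes $f(y)$, and the linear term integrates to zero. Thus, on $U_k$,

$$\frac{f_k-f}{(h_1\cdots h_k)^2}=g\int_{-1}^1\!\int_0^1u^2K(u)(1-w)\;q_n\circ\phi_{wuh_k}\,dw\,du,\qquad q_n=\frac{D_g^2(f/g)}{(h_1\cdots h_{k-1})^2}.\tag{A.2}$$

For $k=1$ we have $q_n=q:=f''$. For $k\ge2$, since $D_g$ annihilates constants, the induction hypothesis gives

$$q_n=-D_g^2\Big(\frac1g\cdot\frac{g-f}{(h_1\cdots h_{k-1})^2}\Big)\to q:=-D_f^2(\bar b_{k-1}/f)\quad\text{in }C^m(U_{k-1}).$$

It remains to remove $\phi$ from (A.2). All limits below are uniform in $|v|\le h_k$. If $p_n\to p$ in $C^j(U_{k-1})$ and $\phi_v\to\mathrm{id}$ in $C^j(U_k)$, then $p_n\circ\phi_v\to p$ in $C^j(U_k)$, by the chain rule and the uniform continuity of $p,\dots,p^{(j)}$.

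Now $|\phi_v(y)-y|\le h_k/\delta$, so $\phi_v\to\mathrm{id}$ in $C^0(U_k)$. If this convergence holds in $C^j(U_k)$ for some $j<m$, then $g\circ\phi_v\to\gamma$ there, and (A.1) gives $\partial_y\phi_v\to1$ in $C^j(U_k)$. Hence $\phi_v\to\mathrm{id}$ in $C^m(U_k)$, and so $q_n\circ\phi_v\to q$ in $C^m(U_k)$.

The right side of (A.2) therefore tends in $C^m(U_k)$ to $\frac12\mu_2\gamma q$, which equals $\bar b_k$ by (2.3). ∎

The remaining two proofs use integration by parts in the following form. Let $\kappa(s,z)$, defined for $|s|\le r$ and $z\in\mathbb R$, vanish for $|z|\ge\rho$ and have continuous derivatives $\partial_s^j\partial_z^i\kappa$ for $j\le l$ and $i\le1$. By Fubini's theorem,

$$\int\kappa(s,z)\,\nu(dz)=-\int_{-\rho}^\rho\partial_z\kappa(s,z)\,\nu([-\rho,z])\,dz.$$

Differentiation in $s$ then gives

$$\Big\|\int\kappa(\cdot,z)\,\nu(dz)\Big\|_r\le N_\rho(\nu)\sup_{|z|\le\rho}\|\partial_z\kappa(\cdot,z)\|_r.\tag{A.3}$$

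**Proof of Lemma 3.4.** Put $\kappa_g(s,z)=g(s)K_\lambda(\int_z^sg)$. By Lemma 3.2 with $\delta=a/2$, both $\kappa_g$ and $\kappa_{\tilde g}$ vanish when $|s|\le r$ and $|z|\ge\rho$. We have

$$\partial_z\kappa_g(s,z)=-g(z)\,g(s)\,K_\lambda'\Big(\int_z^sg\Big).$$

For $j\le l$, its $j$th derivative in $s$ is a fixed polynomial in

$$g(z),\qquad g(s),\dots,g^{(j)}(s),\qquad K_\lambda^{(i)}\Big(\int_z^sg\Big),\quad1\le i\le j+1.$$

For $|s|\le r$ and $|z|\le\rho$, each of these quantities is bounded by a constant. Each changes by at most a constant times $\|g-\tilde g\|_\rho$ when $g$ is replaced by $\tilde g$, because the derivatives of $K_\lambda$ up to order $l+2$ are bounded uniformly in $\lambda\in[1/M,M]$. The polynomial therefore changes by at most $C\|g-\tilde g\|_\rho$. Apply (A.3) to $\kappa_g-\kappa_{\tilde g}$. ∎

**Proof of Lemma 3.5.** For $|z|\le r$, the variable $nh\,Z([-r,z])$ is a centred binomial count with $n$ trials and success probability at most $P\{X_1\in I(x,rh)\}=O(h)$. Hence $E|Z([-r,z])|=O(\varepsilon)$ uniformly in $z$. Integrating gives $EN_r(Z)=O(\varepsilon)$, which proves the first claim.

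By (2.1), $\bar K_{ky}(v)=\Lambda_k(f(y),v)$, where $\Lambda_k(\theta,v)$ is built by sums, differences and convolutions in $v$ from $K(v)$ and the functions $(\theta/c_i)K(\theta v/c_i)$. For $\theta\in[a/2,2a]$, these functions have bounded supports in $v$ and bounded continuous partial derivatives in $(\theta,v)$ up to order $l+2$, uniformly in $n$. The operations preserve both properties, so $\Lambda_k$ has them too.

Choose a fixed $\rho$ so large that $\Lambda_k(\theta,v)=0$ for $|v|\ge\rho-r$ and all such $\theta$. Then (A.3) with $\kappa(s,z)=\Lambda_k(a,s-z)$ proves the second claim.

For the third, take $k=t$ and

$$\kappa(s,z)=\Lambda_t(f^*(s),s-z)-\Lambda_t(a,s-z).$$

For $j\le l$, the chain rule writes $-\partial_s^j\partial_z\kappa$ as

$$(\partial_v^{j+1}\Lambda_t)(f^*(s),s-z)-(\partial_v^{j+1}\Lambda_t)(a,s-z)$$

plus products of bounded factors with some $(f^*)^{(i)}(s)$, $1\le i\le j$. Since $\|f^*-a\|_r=O(h)$, these products are uniformly $O(h)$. So is the displayed difference, by the mean value theorem. Now (A.3) gives $\|\Delta\|_r=O(h)N_\rho(Z)=O_p(h\varepsilon)$. ∎
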